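# Finite-Time Convergence of Multiplicative Updates for Nonnegative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative updates of Sha, Saul and Lee solve convex nonnegative quadratic programs without a learning rate. Their convergence theorem is asymptotic, and they left open how best to split the matrix into nonnegative parts. We answer this question in the worst-case sense. With one fixed splitting, the same update has error $O(1/t)$ on every convex instance that has a minimum, from every positive start. The bound holds at every iteration, involves no condition number, and is polylogarithmic in the dimension. No choice of splittings improves it by more than logarithmic factors. For hard and soft margin classifiers we obtain a sharper bound with small constants. The change of splitting is necessary: the standard one can misclassify separable data for exponentially many iterations.

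## 1 Introduction

Nonnegativity constraints appear throughout machine learning, and multiplicative updates are a convenient way to respect them. The best known is Exponentiated Gradient (EG) [8], which multiplies each variable $v_i$ by $e^{-\eta\,\partial F/\partial v_i}$. Its finite-time behavior is well understood [1], but it needs a learning rate $\eta$.

For quadratic objectives, Sha, Saul and Lee [13, 14] found an update that needs none. It is built from a splitting of the Hessian into two nonnegative matrices. Their main result [14, Theorem 1] says that the objective decreases monotonically to its global minimum. It does not say how many iterations this takes, and the rates in subsequent work on the update are asymptotic. In closing, they suggested that their splitting is probably not the best one.

In this paper we show that these two issues are linked. The choice of splitting can make the difference between polynomially and exponentially many iterations. We give a splitting under which the convergence theorem holds with a global, nearly optimal error bound for every positive semidefinite Hessian and every linear term. To our knowledge, this is the first polynomial iteration bound for these updates when the Hessian has entries of both signs. Section 2 treats the general problem and Section 3 treats classifiers. The proofs are in the appendices.

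## 2 Nonnegative Quadratic Programming

The problem is to minimize

$$F(v)=\tfrac12 v^{\mathrm T}Av+b^{\mathrm T}v \tag{1}$$

over $v\ge0$ in $\mathbb R^N$, where $A$ is symmetric and positive semidefinite. We fix $\rho>0$ with $\rho\ge\max_iA_{ii}$, so that $|A_{ij}|\le\rho$ for all $i,j$. We write $\mathbf 1$ for the vector of ones and $\|x\|_A^2=x^{\mathrm T}Ax$.

### 2.1 Multiplicative Updates

A *splitting* is a pair of symmetric, entrywise nonnegative matrices with $A=A^+-A^-$. Let $a_i=(A^+v)_i$ and $c_i=(A^-v)_i$. The update of [14] is

$$v_i\leftarrow v_ir_i,\qquad r_i=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}, \tag{2}$$

applied to all coordinates at once. In every case considered below, $a_i$ and $r_i$ are positive when $v$ is positive. For any splitting, such a step does not increase $F$ [14, Appendix A.1]. The *standard* splitting is

$$A^+_{ij}=\max(A_{ij},0),\qquad A^-_{ij}=\max(-A_{ij},0). \tag{3}$$

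Let $g=Av+b$ be the gradient. Since $a_ir_i^2+b_ir_i-c_i=0$, we have

$$-g_i=(r_i-1)(a_i+c_i/r_i). \tag{4}$$

This identity suggests where trouble can arise. When $r_i$ is near one, it gives $\log r_i\approx-g_i/(a_i+c_i)$. Each coordinate thus has its own learning rate, and under (3) these rates drift relative to one another. A coordinate can be driven down quickly and later be allowed to recover only slowly.

### 2.2 A Balanced Splitting

To remove the drift, we make $a_i+c_i$ the same for all $i$. The *balanced* splitting is

$$A^\pm=16\rho\,\mathbf 1\mathbf 1^{\mathrm T}\pm\tfrac12A. \tag{5}$$

With $h=Av$ and $L=32\rho\|v\|_1$, the update (2) becomes

$$v_i\leftarrow v_i\,\frac{-b_i+\sqrt{b_i^2+L^2-h_i^2}}{L+h_i}. \tag{6}$$

It uses one product with $A$ per iteration. It needs no line search and no information about the solution. Appendix A proves our main result.

**Theorem 1.** *Let $v^0$ be any positive vector, and let $v^t$ be the iterates of (2) with the balanced splitting. Then $F(v^t)$ is nonincreasing. Suppose that $B=\max_i(-b_i)$ is positive. For any $u\ge0$, put*

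$$U=\max\{\|u\|_1,\,B/\rho\},\qquad \Lambda=\frac{\rho\|v^0\|_1}{B}+\log\frac{U}{\min_iv_i^0}.$$

*Then, for an absolute constant $C$ and all $t\ge1$,*

$$F(v^t)-F(u)\le C\,\frac{\rho\,U^2\Lambda^2}{t}. \tag{7}$$

*Moreover, if $F$ has a minimizer, then $v^t$ converges to one. In the remaining case $B\le0$, the origin is a minimizer and $F(v^t)\le32\rho\|v^0\|_1^2/t$.*

For the uniform start $v_i^0=B/(\rho N)$ we get $\Lambda=1+\log(N\rho U/B)$. The theorem requires no definiteness, uniqueness, strict complementarity or bounded level sets. Since $u$ is arbitrary, it also covers objectives that are unbounded below.

The main difficulty is that (6) agrees with EG only to first order. In the usual relative entropy argument, the discrepancy is weighted by $u$, which may be far larger than the iterates. We control it by comparing the iterates with the minimizers of $F$ over a sequence of growing $\ell_1$ balls.

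### 2.3 Limits of Any Splitting

Could another splitting do much better? Appendix B shows that in the worst case it cannot.

**Theorem 2.** *There are instances with $\rho=1$, $b=-\mathbf 1$, $v^0=\mathbf 1/N$ and minimizer $v^*$ on which the following bounds hold for every choice of splittings, even one that changes at each iteration.*

*(a) For each $N\ge4$ and $t\ge\log N$, some instance has $\|v^*\|_1\le2$ and $F(v^t)-F(v^*)\ge(\log N)/(10t)$.*

*(b) For each $t\ge1$, some instance has $N=2$, $\|v^*\|_1=12t$ and $F(v^t)-F(v^*)\ge\|v^*\|_1^2/(48t)$.*

Thus the factor $U^2/t$ in (7) and one power of $\log N$ are unavoidable.

## 3 Large Margin Classifiers

### 3.1 Costs and Constraints

Consider examples $x_i$ with labels $y_i=\pm1$ and a kernel $K$. For a hyperplane through the origin, the dual problem of the support vector machine is (1) with $A_{ij}=y_iy_jK(x_i,x_j)$ and $b=-\mathbf 1$. We call its variables $\alpha$ and impose $0\le\alpha_i\le\kappa$. A finite $\kappa$ gives a soft margin, and $\kappa=\infty$ gives a hard margin. The clipped update of [14] is

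$$\alpha_i\leftarrow\min\{\kappa,\ \alpha_ir_i\}. \tag{8}$$

Example $i$ is classified correctly when $(A\alpha)_i>0$. For a hard margin $\gamma>0$, a minimizer satisfies $A\alpha^*\ge\mathbf 1$ and $\|\alpha^*\|_1=-2F(\alpha^*)=1/\gamma^2\ge1/\rho$.

### 3.2 Multiplicative Margin Maximization

Because the entries of $b$ are now equal, we can use the smaller *rank-one* splitting

$$A^-=\nu\mathbf 1\mathbf 1^{\mathrm T},\qquad A^+=A+\nu\mathbf 1\mathbf 1^{\mathrm T}. \tag{9}$$

Here $\nu\ge0$ is any number for which $A^+$ is nonnegative with positive diagonal. The choice $\nu=\rho$ always works. Let $D(u,v)=\sum_i[u_i\log(u_i/v_i)-u_i+v_i]\ge0$ denote the relative entropy. The following is proved in Appendix C.

**Theorem 3.** *Let $0<\kappa\le\infty$, and let $\alpha^*$ be a minimizer with value $F^*$. Start from any positive feasible $\alpha^0$ with $F(\alpha^0)\le0$. Under (8) with the splitting (9), the objective is nonincreasing and*

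$$F(\alpha^t)-F^*\le\frac{(1+8\nu|F^*|)\,[D(\alpha^*,\alpha^0)+F(\alpha^0)-F^*]}{t}. \tag{10}$$

*For a hard margin $\gamma$, with $\nu=\rho$ and $\alpha^0=\mathbf 1/(N\rho)$, this gives*

$$F(\alpha^t)-F^*\le\frac{5\rho\log(N\rho/\gamma^2)}{\gamma^4\,t}, \tag{11}$$

*and every example is classified correctly once $t>10(\rho/\gamma^2)^2\log(N\rho/\gamma^2)$.*

The instances in Theorem 2(a) are hard margin problems with $\rho/\gamma^2\le2$. On that class, (11) is therefore optimal among all splittings up to a constant factor.

The standard splitting has no polynomial guarantee of this kind. Adding a small constant to its entries, as suggested in [14, footnote 4], does not help. Appendix D gives the construction.

**Theorem 4.** *For every even $N\ge8$ there is a hard margin problem with $N$ examples, margin at least $1/2$, and nonnegative integer kernel entries of size $O(N^4)$, and a start with entries between $\Omega(N^{-4})$ and $1$, such that:*

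*(a) With the splitting (3), some example is misclassified at every iteration $t\le(3/2)^{N/2-2}$. This remains true if a constant $\eta\in[0,1/100]$ is added to all entries of $A^+$ and $A^-$.*

*(b) With the splitting (9) and $\nu=\rho$, no example is misclassified after $O(N^8\log N)$ iterations.*

### 3.3 Comparison to Other Approaches

The closest work is [13, 14] and its journal version [15], which gives a fuller asymptotic convergence proof. In [13], the coefficients of non-support vectors are shown to decay geometrically near the solution. Related updates with asymptotic guarantees appear in [2, 12, 16].

When $A$ is entrywise nonnegative and $b$ is negative, (2) with (3) is the image space reconstruction algorithm [3]. Eggermont [4] proved its convergence by a relative entropy argument, and Han et al. [7] studied its local rate. Our proof of Theorem 3 extends Eggermont's idea, which corresponds to $\nu=0$. Alternative splittings have also been considered for factoring matrices of mixed sign [5, 6]. There the smallest splitting is favored because it takes the longest steps. Theorem 4 shows that for (2) this preference can be costly.

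Other multiplicative methods have $O(1/t)$ bounds, including those for Poisson likelihoods (see [10]). For EG on the orthant, Malitsky and Posch [9] obtain a bound of similar shape to (7), using either the optimal value or backtracking to set the step. We follow them in bounding the size of the iterates through the relative entropy. The telescoping of this entropy is standard for mirror descent [1]. Accelerated gradient methods [11] attain $O(1/t^2)$, and our optimality claims concern only the family (2).

## 4 Conclusion

A rank-one choice of $A^++A^-$, or of $A^-$ for classifiers, turns the convergence theorem of [14] into a nearly optimal finite-time guarantee. The update keeps its form and its monotonicity. These are worst-case results, and the standard splitting may well be faster on typical data. We have not tried to optimize $C$ or the constant 16 in (5). Two questions remain: whether the second logarithm in (7) can be removed, and whether similar bounds hold under the sum constraint that arises from an unpenalized bias.

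## References

1. A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31:167–175, 2003.
2. M. Brand and D. Chen. Parallel quadratic programming for image processing. In *Proc. ICIP*, pages 2261–2264, 2011.
3. M. E. Daube-Witherspoon and G. Muehllehner. An iterative image space reconstruction algorithm suitable for volume ECT. *IEEE Trans. Medical Imaging*, 5:61–66, 1986.
4. P. P. B. Eggermont. Multiplicative iterative algorithms for convex programming. *Linear Algebra and its Applications*, 130:25–42, 1990.
5. N. Gillis and F. Glineur. Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225, 2008.
6. D. Green and S. Bailey. Algorithms for non-negative matrix factorization on noisy data with negative values. arXiv:2311.04855, 2023.
7. J. Han, L. Han, M. Neumann, and U. Prasad. On the rate of convergence of the image space reconstruction algorithm. *Operators and Matrices*, 3:41–58, 2009.
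8. J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132:1–63, 1997.
9. Y. Malitsky and A. Posch. Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias. arXiv:2505.02614, 2025.
10. T. Modrzyk, E. Bretin, and V. Maxim. Right Bregman proximal gradient with application to Poisson inverse problems. arXiv:2610.06579, 2026.
11. Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.
12. V. K. Potluru, S. M. Plis, M. Mørup, V. D. Calhoun, and T. Lane. Efficient multiplicative updates for support vector machines. In *Proc. SDM*, 2009.
13. F. Sha, L. K. Saul, and D. D. Lee. Multiplicative updates for nonnegative quadratic programming in support vector machines. In *Advances in Neural Information Processing Systems 15*, 2003.
14. F. Sha, L. K. Saul, and D. D. Lee. Multiplicative updates for large margin classifiers. In *Learning Theory and Kernel Machines*, LNCS 2777, pages 188–202, 2003.
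15. F. Sha, Y. Lin, L. K. Saul, and D. D. Lee. Multiplicative updates for nonnegative quadratic programming. *Neural Computation*, 19:2004–2031, 2007.
16. X. Xiao and D. Chen. Multiplicative iteration for nonnegative quadratic programming. arXiv:1406.1008, 2014.

## A Proof of Theorem 1

We first compare one step of (6) with a step of EG. We then show that the objective soon falls below a fixed negative level. Finally, we bound the error accumulated after that time. A prime denotes the value of a quantity after one step.

### A.1 A Single Step

The first lemma is stated so that it also serves in Appendix C.

**Lemma 1.** *Use the splitting (5) or (9). Let $v'_i=v_ir_i$ with $v_i,r_i>0$, and put $\delta=v'-v$. If $-g_i\delta_i\ge(a_i+c_i/r_i)\delta_i^2/v_i$ for all $i$, then*

$$F(v)-F(v')\ge H+\tfrac12\|\delta\|_A^2,\qquad\text{where } H=\sum_i\frac{c_i\delta_i^2}{r_iv_i}.$$

*Proof.* We claim that $\|\delta\|_A^2\le\sum_ia_i\delta_i^2/v_i$. For (5), this follows from $a_i\ge\rho\|v\|_1$ and

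$$\|\delta\|_A^2\le\rho\|\delta\|_1^2\le\rho\|v\|_1\sum_i\delta_i^2/v_i .$$

For (9), it follows from $\|\delta\|_A^2\le\delta^{\mathrm T}A^+\delta$ and $2\delta_i\delta_j\le\delta_i^2v_j/v_i+\delta_j^2v_i/v_j$, as in [14, (36)]. Now use $F(v)-F(v')=-g^{\mathrm T}\delta-\frac12\|\delta\|_A^2$. ∎

By (4), the update (2) satisfies the hypothesis with equality. This proves monotonicity.

When $B>0$, measure $v$ in units of $B/\rho$ and $F$ in units of $B^2/\rho$. This preserves the factors $r_i$ and the claim (7), so we may assume $\rho=B=1$. When $B\le0$, we only divide $F$ by $\rho$. Put

$$s=\|v\|_1,\quad w=\|v\|_A,\quad L=32s,\quad \theta_i=\log r_i,\quad x_i=-g_i/L,\quad e_i=x_i-\theta_i.$$

Then $|h_i|\le w\le s$. Both $a_i=(L+h_i)/2$ and $c_i=(L-h_i)/2$ are at least $L/3$.

**Lemma 2.** *For every $z\ge0$,*

$$D(z,v')-D(z,v)\le-\frac{F(v')-F(z)+\frac12\|v-z\|_A^2}{L}+\sum_iz_ie_i .$$

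*Proof.* The left side equals

$$x^{\mathrm T}(v-z)+\sum_iz_ie_i+\sum_iv_i(r_i-1-x_i).$$

The first term is $-[F(v)-F(z)+\frac12\|v-z\|_A^2]/L$. By (4) and $a_i+c_i=L$, the last term is $H/L$. Lemma 1 gives $H\le F(v)-F(v')$. ∎

Taking $z=0$ yields

$$s'-s\le-\big(F(v')+w^2/2\big)/L. \tag{12}$$

If $F(v^t)>0$, then $s$ decreases during the first $t$ steps, and summing (12) gives $tF(v^t)/(32s_0)\le s_0$. Hence in all cases

$$F(v^t)\le32s_0^2/t. \tag{13}$$

This settles the case $B\le0$. From now on $B=1$, so $b_i\ge-1$ and $F(z)\ge-\|z\|_1$ for $z\ge0$. Define

$$\varepsilon=(1+w)/L,$$

and note that $x_i\le\varepsilon$ for all $i$.

**Lemma 3.** *If $x_i\ge0$, then $\theta_i\ge\log(1+x_i)$. If $x_i<0$, then $\theta_i\ge\frac43x_i$. For any decomposition $x_i=p+q$,*

$$e_i\le\varepsilon\,(2\varepsilon|p|+q^2). \tag{14}$$

*Proof.* Drop the index $i$ and let $\zeta=h_i/L$, so that $|\zeta|\le\min(\varepsilon,1/32)$. Equation (4) reads $x=\sinh\theta+\zeta(\cosh\theta-1)$. For fixed $\zeta$, the derivative $dx/d\theta$ is positive and its square is $1+2\zeta x+x^2$. Therefore

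$$\theta=\int_0^x(1+2\zeta y+y^2)^{-1/2}\,dy .$$

The first two claims follow from $1-\zeta^2\le1+2\zeta y+y^2\le(1+|y|)^2$.

For $0\le x\le\varepsilon$, the inequality $(1+\tau)^{-1/2}\ge1-\tau/2$ gives $e\le|\zeta|x^2/2+x^3/6\le\varepsilon x^2$. For $x<0$,

$$e=\int_0^{|x|}\big[(1-\tau)^{-1/2}-1\big]\,dy,\qquad\text{with }\tau=2\zeta y-y^2\le\min(2|\zeta|y,\zeta^2).$$

Since $\tau\le1/2$, the integrand is at most $\max(\tau,0)$. Thus $e\le\min(|\zeta|x^2,\zeta^2|x|)$.

In both cases $e\le\varepsilon m|x|$, where $m=\min(|x|,\varepsilon)$. Finally,

$$m|x|\le\varepsilon|p|+m|q|\le\varepsilon|p|+\tfrac12m|x|+\tfrac12q^2,$$

which gives (14). ∎

### A.2 The Initial Phase

Let $t_0$ be the first time at which $F(v^t)<-1/4$.

**Lemma 4.** *We have $\Lambda\ge1$ and $t_0\le975\Lambda^2$. Every $z\ge0$ with $F(z)<-1/4$ and $\|z\|_1\le3U$ satisfies $D(z,v^{t_0})\le60\Lambda\|z\|_1$.*

*Proof.* Choose $j$ with $b_j=-1$, so that $x_j\ge(1-w)/L$. Put

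$$\Psi=s-\log v_j,\qquad\omega=\log(1+\varepsilon).$$

Then $\Psi\ge s-\log s\ge\max(1,s/2)$ and $\Psi_0\le\Lambda$. Also, (4) gives

$$s'-s\le\sum_iv_i\max(-g_i,0)/a_i\le3(1+w)/32. \tag{15}$$

We claim that

$$\Psi'\le\Psi-\omega/15\qquad\text{if }L<1\text{ or }F(v')\ge-1/4. \tag{16}$$

Suppose first that $L<1$. Then $w<1/32$ and $\omega>\log2$, so (15) gives $s'-s\le1/10\le\omega/6$. Lemma 3 and concavity give $\theta_j\ge\log(1+\frac{31}{33}\varepsilon)\ge\frac{31}{33}\omega$. These two bounds imply (16).

Suppose next that $L\ge1$ and $F(v')\ge-1/4$, and let $d=|1-w|$. Lemma 3, together with $\log(1+y)\ge\frac23y$ on $[0,1]$, gives $L\theta_j\ge1-w-d/3$. By (12),

$$L(\Psi-\Psi')\ge-\frac14+\frac{w^2}2+1-w-\frac d3=\frac14+\frac{d^2}2-\frac d3\ge\frac{2+d}{15}\ge\frac{1+w}{15}.$$

Since $\varepsilon\ge\omega$, this proves (16).

Every step $t<t_0$ is covered by (16), except possibly the last one when it has $L\ge1$. For that step $\omega\le1$. Hence

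$$s_t\le2\Lambda\quad(t<t_0),\qquad\sum_{t<t_0}\omega_t\le15(\Lambda-1)+1\le15\Lambda .$$

For these steps $\omega_t\ge1/(1+L_t)\ge1/(65\Lambda)$, so $t_0$ is finite and at most $975\Lambda^2$. By (15), $s_{t_0}\le3\Lambda$.

Now let $z$ be as in the statement. Equation (4) implies $-\theta_i\le\log(1+\max(g_i,0)/c_i)$. We have $\max(g_i,0)\le1+w+b_i$ and $b^{\mathrm T}z\le F(z)<0$. Jensen's inequality therefore gives

$$-\sum_iz_i\theta_i\le\|z\|_1\log(1+3\varepsilon)\le3\omega\|z\|_1 .$$

Summing over $t<t_0$ and using $z_i\le3U$, we get

$$D(z,v^{t_0})\le(\Lambda+\log3-1)\|z\|_1+45\Lambda\|z\|_1+3\Lambda .$$

This is at most $60\Lambda\|z\|_1$, because $\|z\|_1>1/4$. ∎

### A.3 Errors Across Scales

Fix $T>t_0$, and assume $F(u)\le F(v^T)$, since otherwise (7) is trivial at time $T$. Define

$$f(\sigma)=\min\{F(z):z\ge0,\ \|z\|_1\le\sigma\},\qquad\sigma_k=2^k/4 .$$

A time $t\in[t_0,T)$ belongs to *stage* $k\ge0$ if

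$$f(2\sigma_k)\le F(v^t)<f(\sigma_k).$$

Each such time has exactly one stage, since $f(U)\le F(v^t)<-1/4\le f(\sigma_0)$. The stages are consecutive intervals of time, possibly empty. In stage $k$ we have $\sigma_k<U$ and $s_t>\sigma_k$.

Let $z^k$ attain $f(3\sigma_k)$. For $t$ in stage $k$, put

$$\Gamma_t=F(v^t)-F(z^k)\ge0,\qquad\mu_t=\frac{2^{-k/2}\,\Gamma_t}{6\,\sigma_kL_t}.$$

**Lemma 5.** *At any time $t\in[t_0,T)$, every $z\ge0$ with $F(z)\le F(v^t)$ satisfies $\sum_iz_ie_i\le\mu_t\|z\|_1$.*

*Proof.* Let $k$ be the stage of $t$. Write $\sigma=\sigma_k$, $\Gamma=\Gamma_t$ and $\bar g=\nabla F(z^k)$. The Kuhn–Tucker conditions at $z^k$ give $\lambda\ge0$ with

$$\bar g_i\ge-\lambda\ \text{ for all }i,\qquad\bar g^{\mathrm T}z^k=-3\sigma\lambda .$$

Expanding $F$ around $z^k$, we obtain for every $y\ge0$

$$F(y)-F(z^k)\ge\lambda(3\sigma-\|y\|_1)+\tfrac12\|y-z^k\|_A^2. \tag{17}$$

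Taking $y$ to attain $f(2\sigma)$ shows that $\lambda\le\Gamma/\sigma$. Taking $y=v^t$ then shows that

$$\tfrac12\|v^t-z^k\|_A^2\le\Gamma+\lambda\max(s-3\sigma,0)\le\Gamma s/\sigma .$$

Hence $\xi=A(v^t-z^k)$ satisfies

$$\xi_i^2/L^2\le\|v^t-z^k\|_A^2/L^2\le\Gamma/(16\sigma L).$$

Next, $F(z)<f(\sigma)$ forces $\|z\|_1>\sigma$. By convexity, $\bar g^{\mathrm T}z\le F(z)-F(z^k)+\bar g^{\mathrm T}z^k\le\Gamma$. Since $|\bar g_i|\le\bar g_i+2\lambda$,

$$\sum_iz_i|\bar g_i|\le\Gamma+2\lambda\|z\|_1\le3\Gamma\|z\|_1/\sigma .$$

Applying (14) with $p=-\bar g_i/L$ and $q=-\xi_i/L$ gives

$$\sum_iz_ie_i\le\varepsilon\Big(6\varepsilon+\frac1{16}\Big)\frac{\Gamma\|z\|_1}{\sigma L}.$$

It remains to bound $\varepsilon$. From $F(v^t)<0$ we get $w^2\le2s$. Together with $w\le s$ and $s>1/4$, this gives $1+w\le\frac52\sqrt s$. Thus $\varepsilon\le\frac5{64}s^{-1/2}\le\frac5{32}2^{-k/2}$. Consequently $6\varepsilon+\frac1{16}\le1$ and $\varepsilon\le\frac162^{-k/2}$. ∎

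Now take $t'\in[t_0,T]$ and $z\ge0$ with $F(z)\le F(v^{t'})$ and $\|z\|_1\le3U$. Lemmas 2, 4 and 5 give

$$D(z,v^{t'})+\sum_{t_0\le t<t'}\frac{F(v^{t+1})-F(z)}{L_t}\le\|z\|_1\Big(60\Lambda+\sum_{t_0\le t<t'}\mu_t\Big). \tag{18}$$

All terms on the left are nonnegative. We use this inequality to bound its own right side.

Let $E_k$ be $60\Lambda$ plus the sum of $\mu_t$ over stages $0,\dots,k$, and let $E_{-1}=60\Lambda$. Suppose that stage $k$ consists of the times $t_1,\dots,t_2$. Applying (18) with $z=z^k$ and $t'=t_2$ gives

$$\sum_{t=t_1}^{t_2-1}\Gamma_{t+1}/L_t\le3\sigma_kE_k .$$

Within the stage, $\Gamma_t$ is nonincreasing and $L_t\ge32\sigma_k$. Also $\Gamma_{t_1}\le-F(z^k)\le3\sigma_k$. Therefore

$$\sum_{t=t_1}^{t_2}\frac{\Gamma_t}{L_t}\le3\sigma_kE_k+\frac{\Gamma_{t_1}}{32\sigma_k}\le3\sigma_kE_k+\frac3{32}\le4\sigma_kE_k .$$

It follows that $E_k-E_{k-1}\le\frac232^{-k/2}E_k$. This also holds for empty stages. Hence, for every $k$,

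$$E_k\le C_1\Lambda,\qquad C_1=60\prod_{l\ge0}\Big(1-\tfrac23\,2^{-l/2}\Big)^{-1}<\infty. \tag{19}$$

### A.4 Convergence to the Global Minimum

Apply (18) and (19) with $z=u$. First, $D(u,v^t)\le C_1U\Lambda$ for $t_0\le t\le T$. The inequality $D(u,v/2)\ge0$ rearranges to $s\le2D(u,v)+2\|u\|_1\log2$. So $L_t\le64(C_1+1)U\Lambda$ at these times. Then (18) at $t'=T$, with monotonicity, gives

$$(T-t_0)\,[F(v^T)-F(u)]\le64\,C_1(C_1+1)\,U^2\Lambda^2 .$$

This proves (7) for $T>2t_0$. For $1\le T\le2t_0$, we use (13), $s_0\le\Lambda$ and Lemma 4:

$$F(v^T)-F(u)\le32\Lambda^2/T+U\le(32+1950\,U)\Lambda^2/T .$$

Since $U\ge1$, (7) holds for all $T$.

Finally, suppose that $u$ is a minimizer. Then the argument applies to every $T>t_0$, so the iterates are bounded and $\sum_t\mu_t<\infty$. Any cluster point $\bar v$ is a minimizer by (7). Lemmas 2 and 5 give

$$D(\bar v,v^{t+1})\le D(\bar v,v^t)+\mu_t\|\bar v\|_1\qquad(t\ge t_0).$$

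Thus $D(\bar v,v^t)$ converges. It tends to zero along a subsequence, so $v^t\to\bar v$. ∎

## B Proof of Theorem 2

(a) Let $q=N^{-1/(4t)}$, $p=(1,\dots,1,q)$ and $A=pp^{\mathrm T}$. With $m=p^{\mathrm T}v$,

$$F(v)=\tfrac12m^2-m-(1-q)v_N\ge-\tfrac12-(1-q)v_N .$$

The minimizer is $v^*=(0,\dots,0,q^{-2})$. It has $\|v^*\|_1\le e^{1/2}<2$ and $F(v^*)=-\frac12q^{-2}\le-\frac12-(1-q)$.

For any splitting, $a_i\ge(Av)_i=p_im>0$. So by (4), $r_i$ lies between $1$ and $1/(p_im)$. In particular $r_i\ge\min(1,1/m)$, which gives $m'\ge\min(m,1)$. Since $m\ge q$ initially, $m\ge q$ throughout. Hence $r_N\le q^{-2}$ and $v_N^t\le q^{-2t}/N=N^{-1/2}\le1/2$. Using $1-e^{-y}\ge\frac78y$ on $[0,\frac14]$, we conclude that

$$F(v^t)-F(v^*)\ge\frac{1-q}2\ge\frac{7\log N}{64\,t}\ge\frac{\log N}{10\,t}.$$

(b) Let $A_{11}=A_{22}=1$ and $A_{12}=-1+1/(6t)$. Then $v^*=(6t,6t)$ and $F(v^*)=-6t$. For any splitting $a_i\ge v_i$, so (4) gives

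$$v_i'\le\max(v_i,\,v_i-g_i)\le1+\max(v_1,v_2).$$

Thus $F(v^t)\ge-\|v^t\|_1\ge-(2t+1)\ge-3t$. The error is at least $3t=\|v^*\|_1^2/(48t)$. ∎

## C Proof of Theorem 3

Under (9), all the $c_i$ equal $c=\nu\|\alpha\|_1$. Let $\hat r_i$ be the factor in (2), let $r_i=\alpha_i'/\alpha_i$ be the factor after clipping, and let $\delta=\alpha'-\alpha$. For each $i$, either $r_i=\hat r_i$, or else $1\le r_i<\hat r_i$ and $\alpha_i'=\kappa\ge\alpha_i^*$. The function $r\mapsto(r-1)(a_i+c/r)$ is increasing. So (4) verifies the hypothesis of Lemma 1, and $F$ is nonincreasing.

Put $d=1+2c$ and

$$\phi(r)=(1-r^{-1})+c\,(1-r^{-2}).$$

This function is increasing, and $\phi(r)\le d\log r$. From $a_i\hat r_i^2-\hat r_i-c=0$ we get $-g_i=\phi(\hat r_i)$. For both clipped and unclipped coordinates, therefore,

$$g_i(\alpha_i'-\alpha_i^*)\le\phi(r_i)(\alpha_i^*-\alpha_i')\le d\,(\alpha_i^*\log r_i-\delta_i)+\frac{c\,\delta_i^2}{r_i\alpha_i}.$$

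The second step uses the identity $\phi(r_i)\alpha_i'=d\,\delta_i-c\,\delta_i^2/(r_i\alpha_i)$.

Sum over $i$, and use $F(\alpha')-F^*\le g^{\mathrm T}(\alpha'-\alpha^*)+\frac12\|\delta\|_A^2$ together with Lemma 1. This gives

$$F(\alpha')-F^*\le d\,[D(\alpha^*,\alpha)-D(\alpha^*,\alpha')]+F(\alpha)-F(\alpha'). \tag{20}$$

If $\alpha$ is feasible and $F(\alpha)\le0$, then $F^*\le F(\alpha/2)=\frac14F(\alpha)-\frac14\|\alpha\|_1$. Hence

$$\|\alpha\|_1\le4|F^*|, \tag{21}$$

and $1\le d\le1+8\nu|F^*|$ at every step. Dividing (20) by $d$, summing over $t$ steps and using monotonicity proves (10).

For a hard margin, let $U=1/\gamma^2\ge1/\rho$. The uniform start has $F(\alpha^0)\le-1/(2\rho)$ and $D(\alpha^*,\alpha^0)\le U\log(N\rho U)-U+1/\rho$. Since $F^*=-U/2$, the bracket in (10) is at most $U\log(N\rho U)$. The other factor is $1+4\rho U\le5\rho U$. This proves (11).

Finally,

$$|(A\alpha-A\alpha^*)_i|^2\le\rho\|\alpha-\alpha^*\|_A^2\le2\rho\,[F(\alpha)-F^*].$$

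Since $A\alpha^*\ge\mathbf 1$, every example is classified correctly whenever

$$F(\alpha)-F^*<1/(2\rho). \tag{22}$$

Together with (11), this gives the last claim. ∎

## D Proof of Theorem 4

The construction is a chain of variables, each of which decays until its predecessor has grown. The delays then multiply along the chain.

### D.1 The Instance

Write $N=2n+2$ with $n\ge3$, and let $S=(n+1)^2$ and $R=100S^2$. Index coordinates by $0,\dots,n$, and let $p=(1,-S,2,\dots,2)$. Let $I$ be the identity on $1,\dots,n$, and let $J$ be the adjacency matrix of the path on these indices. Both have zeros in row and column $0$. With subscripts $\pm$ denoting entrywise positive and negative parts, define

$$P=(pp^{\mathrm T})_++R(4I+J),\qquad Q=(pp^{\mathrm T})_-+2R(I+J),\qquad K=\begin{pmatrix}P&Q\\Q&P\end{pmatrix}.$$

The matrices $P-Q=pp^{\mathrm T}+R(2I-J)$ and $P+Q=|p||p|^{\mathrm T}+3R(2I+J)$ are positive definite. So $K$ is a kernel matrix, and its entries are nonnegative integers of size at most $\rho=401S^2$.

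Label the first half of the examples $+1$ and the second half $-1$. The splitting (3) puts the blocks $P$ in $A^+$ and the blocks $Q$ in $A^-$. Start from $\alpha=(v,v)$, with $v_0=1$ and $v_k=1/(100R)$ for $k\ge1$. By symmetry, the minimizer and all iterates also have the form $(v,v)$. With $m=p^{\mathrm T}v$,

$$F(v,v)+1=(m-1)^2-2(S+1)v_1+2\sum_{k\ge2}v_k+R\Big[v_1^2+v_n^2+\sum_{k=1}^{n-1}(v_k-v_{k+1})^2\Big]. \tag{23}$$

Since $Rv_1^2-2(S+1)v_1\ge-(S+1)^2/R\ge-0.012$, we have $F^*\ge-1.012$. Thus $1/\gamma^2=2|F^*|<4$.

At the start, $|m-1|\le S/(100R)$. The right side of (23) is then at most $[2(n-2-S)+1]/(100R)$, which is negative. So Theorem 3 applies, with $D(\alpha^*,\alpha^0)=O(\log N)$. Equations (10) and (22) prove (b).

### D.2 Exponential Delay

Now use the splitting in (a). By monotonicity, the right side of (23) stays negative. Together with (21), this gives at all times

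$$|m-1|\le1/8,\qquad v_1\le3S/R,\qquad\|\alpha\|_1\le4.1 .$$

Put $z_k=Rv_k$ for $1\le k\le n$, and $z_{n+1}=0$. Let $h=(P-Q)v$, which is the first half of $A\alpha$. For $2\le k\le n$, write $Z_k=z_{k-1}+z_{k+1}$. Then

$$h_k=2m+2z_k-Z_k\ge\tfrac74-Z_k,\qquad a_k\ge Z_k,$$

$$c_k=2Sv_1+\eta\|\alpha\|_1+2z_k+2Z_k\le0.11+2z_k+2Z_k .$$

Two facts follow for these $k$.

1. We always have $r_k\le2$. Indeed, $-g_k=1-h_k\le Z_k\le a_k$, and (4) applies.
2. If $z_{k-1},z_k,z_{k+1}\le1/100$, then $r_k<2/3<2^{-1/2}$. Indeed, $h_k\ge1.73$ and $c_k\le0.17$. Since $a_k=h_k+c_k$, the polynomial $a_kr^2-r-c_k$ takes the positive value $(4h_k-5c_k-6)/9$ at $r=2/3$.

Let $\tau_k$ be the first time at which $\max_{j\ge k}z_j>1/100$, or $\infty$ if there is none. Then $1\le\tau_1\le\dots\le\tau_n$. Suppose that $k<n$ and $\tau_k$ is finite. By the second fact, every $z_j$ with $j>k$ is at most $2^{-\tau_k/2}/100$ at time $\tau_k$. By the first, it stays at most $1/100$ for all $t\le\frac32\tau_k$. Hence $\tau_{k+1}>\frac32\tau_k$, and so $\tau_n>(3/2)^{n-1}$.

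Before time $\tau_n$ we have $z_n\le1/100$. For $1\le k\le n$, $h_k=p_km+((2I-J)z)_k$. Summing with weights $k$ gives

$$\sum_{k=1}^nk\,h_k=[n(n+1)-2-S]\,m+(n+1)z_n=-(n+3)m+(n+1)z_n<0 .$$

Some $h_k$ is therefore negative, and the corresponding example is misclassified. Since $n-1=N/2-2$, this proves (a). ∎
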